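\documentclass[amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\QED}{\hfill$\square$}

\begin{document}

\title{Polynomial Convergence of the Height Representation on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The task of removing the fewest arcs that leave a directed network without cycles becomes a spin model once each vertex is given one of $H$ heights. The true optimum must then be recovered by extrapolating in $H$, for which Zhao and Zhou used an inverse power of $\ln H$. Here we prove that the convergence is polynomial. In the directed configuration model with $M$ arcs and any degree sequence, the optimum with $H$ heights exceeds the minimal feedback arc set by at most $CM(H^{-1/2}+M^{-1/18})$, in expectation and with high probability, where $C$ is an absolute constant. The same bound holds on these graphs for every ordering problem whose cost is $1$-Lipschitz in the labels of the half-edges. This includes feedback vertex sets and, on undirected configuration graphs, contagious sets with a time horizon. In this class of problems the exponent $1/2$ is optimal; the best exponent for the feedback arc set alone is left open. The proof is a zero-temperature cavity argument that makes no assumption on replica symmetry.
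\end{abstract}

\maketitle

\section*{Introduction}

Many optimization problems on networks ask for an order of the vertices. A network is free of feedback when all its arcs point downward in some order, and a set of seeds is contagious when the other vertices can be activated one after another. Such constraints are global, while the cavity method needs local variables with finitely many values. The usual remedy is to give each vertex one of $H$ heights, or activation times. This has been done for contagious sets \cite{ABDZ,GS}, for decycling \cite{BDSZ}, for the directed feedback vertex set \cite{Zhou}, and by Zhao and Zhou for the feedback arc set \cite{ZZ,ZZ2}.

The price is that a different problem is solved, in which long directed paths are forbidden along with cycles. Zhao and Zhou fitted their replica-symmetric results to the form $a+b/\ln^{c}H$ in order to reach $H=\infty$, and the role of $H$ is the first issue that they left open \cite{ZZ}. Xu and Zhou later studied a relaxation with layers of equal size, and found a power law numerically \cite{XZ}. Since each message of belief propagation has $H$ components, the two behaviors have very different meanings. A logarithmic law would make the size of the model exponential in a power of the desired precision. How many heights does a random network really need?

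No deterministic answer is possible. There are acyclic digraphs of bounded degree in which a constant fraction of the arcs must be removed before the depth falls to any fixed value \cite{Schnitger}; see also \cite{EGS}. On random graphs the natural approach is to round an optimal order by cutting it into blocks. At high density, few constraints fall inside the blocks, and this is used to refute random ordering problems \cite{Yu}. At fixed density one uses instead that small vertex sets induce graphs close to forests. This is the argument of Janson and Thomason for dismantling \cite{JT}, and it is the closest earlier work that we know. A set of $N/K$ out of $N$ vertices is within $O(N/(K\ln K))$ edges of a forest, so the argument leads to a relative error of order $1/\ln H$. We know of no better published bound.

Here we prove a relative error of order $H^{-1/2}+M^{-1/18}$ for the configuration model with $M$ arcs, with a constant that does not depend on the degrees. We do not round a solution. We compare the two optima directly, through a general theorem on the cost of forbidding ties across a random matching. This theorem applies to all ordering problems with a Lipschitz cost, and for that class we show that the exponent $1/2$ cannot be improved. The statements are given in the main text and the proofs in the Supplementary Information (SI). The letter $C$ denotes absolute constants, which may differ between statements.

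\section*{Height representation on directed random graphs}

Let $V$ be a finite set of vertices, to which $M$ \emph{tails} and $M$ \emph{heads} are attached in an arbitrary way. Tails and heads are together called \emph{stubs}. The \emph{configuration digraph} $D$ is obtained by matching the tails to the heads uniformly at random. Loops and repeated arcs are allowed.

The usual ensembles are mixtures of this one. Suppose that the tail and the head of each arc are drawn independently from two distributions on $V$. Given the degrees, the result is a configuration digraph. This covers the Erd\H{o}s--R\'enyi (ER) and static scale-free ensembles with loops and repeated arcs allowed. An undirected configuration graph with randomly oriented edges is also a configuration digraph, once we know which stubs became tails. Statements that hold with high probability pass to simple graphs whenever the probability of being simple stays bounded away from zero.

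Let $\tau$ be the size of a minimal feedback arc set of $D$. The ground-state energy of the height model of \cite{ZZ}, with uniform weights, is
\begin{equation}
\tau_H=\min_{h:V\to\{1,\dots,H\}}\#\{\text{arcs }(u,v):h(u)\le h(v)\}.
\end{equation}
It is the least number of arcs whose removal leaves no directed walk of $H$ arcs, so $\tau_H\ge\tau$. We write
\begin{equation}
\delta=H^{-1/2}+M^{-1/18}.
\end{equation}

\begin{theorem}\label{thm:fas}
For every degree sequence with $M\ge1$ arcs and every $H\ge1$, the configuration digraph satisfies
\[
\tau_H-\tau\le CM\delta
\]
in expectation, and also with probability at least $1-2\exp(-M^{8/9}/32)$.
\end{theorem}

Thus $O(\varepsilon^{-2})$ heights give the density of feedback arcs to within $\varepsilon$, once $M\ge\varepsilon^{-18}$. In particular, the true ground-state density of a large random digraph cannot follow a law $a+b/\ln^cH$ with $b\ne0$ and $c>0$ as $H\to\infty$. At the other end of the range, with high probability there is an acyclic subgraph within $O(M^{17/18})$ arcs of the largest one in which every directed path has fewer than $M^{1/9}$ arcs.

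\section*{From the feedback arc set problem to general ordering problems}

A \emph{labeling} $\lambda$ gives each stub one of the labels $-1,0,+1$. A \emph{cost} is a real function $\Psi(\prec,\lambda)$ of a linear order $\prec$ on $V$ and of a labeling. We require that $\Psi$ be fixed before the matching is drawn, and that it change by at most $1$ when one label is changed. Its dependence on the order is arbitrary.

The pair $(\prec,\lambda)$ is a \emph{solution} if the two stubs of each arc have the same label, each arc $(u,v)$ labeled $+1$ has $u\succ v$, and each arc labeled $-1$ has $u\prec v$. So each arc is kept, reversed or dropped, and the result is acyclic. A solution has \emph{height $H$} if there is a map $h:V\to\{1,\dots,H\}$, nondecreasing along $\prec$, such that $h(u)\ne h(v)$ on every arc $(u,v)$ with a nonzero label. Let $\OPT$ be the least cost of a solution, and $\OPT_H$ the least cost of a solution of height $H$.

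\begin{theorem}\label{thm:general}
For every degree sequence with $M\ge1$ arcs, every cost $\Psi$ and every $H\ge1$, the configuration digraph satisfies
\[
\OPT_H-\OPT\le CM\delta
\]
in expectation, and also with probability at least $1-2\exp(-M^{8/9}/32)$.
\end{theorem}

Theorem~\ref{thm:fas} is the case in which $\Psi$ counts the tails not labeled $+1$. Other choices give the other models mentioned in the Introduction. Recall that in threshold dynamics the seeds are active at the start, and in each round a vertex $v$ becomes active if at least $\theta_v$ of its edges lead to active vertices. A seed set is \emph{contagious} if every vertex eventually becomes active.

\begin{corollary}\label{cor:apps}
In each case below the first quantity exceeds the second by at most $CM\delta$, in expectation and with the probability given in Theorem~\ref{thm:general}.
\begin{enumerate}
\item[(a)] In the configuration digraph with independent, identically distributed arc weights in $[0,1]$: the least weight of an arc set meeting all directed walks of $H$ arcs, and the least weight of a feedback arc set.
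\item[(b)] In the configuration digraph: the least size of a vertex set meeting all directed walks of $H$ arcs, and the least size of a feedback vertex set.
\item[(c)] In the undirected configuration graph with $M$ edges and any fixed integer thresholds $\theta_v\ge0$: the least size of a seed set that activates all vertices within $H$ rounds, and the least size of a contagious set.
\end{enumerate}
\end{corollary}

Case (c) bounds the effect of the time horizon in \cite{ABDZ,GS}. With $\theta_v=\max\{\deg v-1,0\}$ it is the decycling model of \cite{BDSZ}.

\section*{Cavity approach to the ties between heights}

When an order is cut into blocks, the arcs that are lost are those whose ends receive the same height. We call them \emph{ties}. The number of ties cannot be controlled by a union bound over orders, since an order may be chosen so as to create many of them. We show that an optimizer can nevertheless do without them, whatever the rest of its energy is.

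Let $\Omega$ be a finite nonempty set of \emph{states}, and let $W:\Omega\to\mathbb R$ be any function. Each state $\omega$ gives \emph{levels} $x_i(\omega)\in\{1,\dots,K\}$ to the $M$ tails and $y_i(\omega)\in\{1,\dots,K\}$ to the $M$ heads. For a uniformly random permutation $\pi$ of $\{1,\dots,M\}$, put
\begin{align}
F_{\rm len}&=\min_\omega\Big[W(\omega)+\#\{i:x_i(\omega)<y_{\pi(i)}(\omega)\}\Big],\\
F_{\rm str}&=\min_\omega\Big[W(\omega)+\#\{i:x_i(\omega)\le y_{\pi(i)}(\omega)\}\Big].
\end{align}
Ties are free in the first, \emph{lenient} energy, and they are charged in the second, \emph{strict} one.

\begin{theorem}\label{thm:ties}
Suppose that $K\le M^{1/9}$, and that in every state each level holds at most $\kappa M$ tails or at most $\kappa M$ heads. Then
\[
\E F_{\rm str}\le\E F_{\rm len}+8M\sqrt\kappa+CM/\sqrt K.
\]
\end{theorem}

The mechanism is as follows. We make the arcs strict one at a time. This costs energy only if the two ends of the arc are held at a common level $j$, so that the tail cannot cheaply move up and the head cannot cheaply move down. We cut the arc and replace it by two external fields, called probes. The responses $A_j$ of a tail and $B_j$ of a head to these probes are increments of bounded monotone functions, so $\sum_jA_j\le1$ and $\sum_jB_j\le1$. If the two ends decouple, a costly tie at level $j$ has probability about $A_jB_j$. It also has probability at most about $\kappa$, and
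\[
\sum_j\min\{\kappa,A_jB_j\}\le\sqrt\kappa\,\sum_j\sqrt{A_jB_j}\le\sqrt\kappa .
\]

The decoupling is the main difficulty, because distant variables are correlated when replica symmetry is broken. We obtain it by inserting many copies of both probes and looking at a single ground state. The number of copies found at level $j$ is bounded by a difference of two ground-state energies, and such differences are concentrated.

Two ingredients are borrowed. Changing one edge at a time is the combinatorial interpolation of Bayati, Gamarnik and Tetali \cite{BGT}, although we use none of its convexity conditions. Adding a small perturbation of random size, so that a further small change goes unnoticed, comes from stochastic stability \cite{AC,GG} and from the pinning argument of Montanari \cite{Montanari}.

\section*{Collapse of strongly connected components}

An attacker may be content to leave small strongly connected components (SCCs) in place of none. For $0<s\le1$, let $\sigma_s$ be the least number of arcs whose removal leaves every SCC with total out-degree at most $sM$. Out-degrees are measured in $D$, and single vertices count as components.

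\begin{theorem}\label{thm:scc}
If every out-degree is at most $sM$, then for every $H\ge1$ the configuration digraph satisfies
\[
\E\sigma_s\le\E\tau\le\E\tau_H\le\E\sigma_s+CM(\sqrt s+\delta).
\]
\end{theorem}

So the last stage of the collapse, from components of relative size $s$ to no cycle at all, costs a fraction $O(\sqrt s+M^{-1/18})$ of the arcs. The theorem also covers the relaxation of Xu and Zhou \cite{XZ}, in which the vertices are split into $K$ equal layers and only upward arcs are removed. Every remaining SCC lies within a layer. Hence, when the degrees are bounded and $M$ is proportional to $|V|$, their optimum is within $O(M(K^{-1/2}+M^{-1/18}))$ of $\tau$ in expectation.

\section*{Two limits of the height representation}

The first limit is that the exponent in Theorem~\ref{thm:general} is the right one.

\begin{theorem}\label{thm:sharp}
For every $H\ge2$ and all sufficiently large $M$, there are a degree sequence with $M$ arcs and a cost $\Psi$ for which
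\[
\E\OPT_H-\E\OPT\ge MH^{-1/2}\exp(-C\sqrt{\ln H}).
\]
\end{theorem}

The construction uses the strict convexity of the Euclidean norm in high dimension, an idea that goes back to Behrend \cite{Behrend}. Its cost depends on the order, so it does not show that Theorem~\ref{thm:fas} is optimal.

The second limit concerns the feedback arc set itself, for which the following bounds are elementary.

\begin{proposition}\label{prop:lower}
Fix $\alpha>0$ and $H\ge1$. Let $D$ have $N$ vertices and $M=\lfloor\alpha N\rfloor$ arcs with independent uniform endpoints. With high probability as $N\to\infty$,
\begin{enumerate}
\item[(a)] $\tau_H-\tau\ge(\alpha^He^{-2\alpha(H+1)}-o(1))N$;
\item[(b)] $\tau_H-\tau\ge(1-o(1))M/(4H)$, provided that $\alpha>8H\ln H$.
\end{enumerate}
\end{proposition}

By (a), no finite $H$ is exact on ER digraphs. By (b), the exponent $1/2$ in Theorem~\ref{thm:fas} cannot be raised above $1$ if the constant is to be independent of the arc density.

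\section*{Discussion}

On configuration graphs, the height representation approximates the original problem with an error that is polynomial in the number of heights. The bound is uniform in the degrees and in the Lipschitz cost, and it holds whether or not replica symmetry is broken. It does not rely on the existence of a thermodynamic limit.

Three issues remain. The first is the true exponent for the feedback arc set. We expect $\tau_H-\tau$ to be of order $N/H$ on ER digraphs of fixed density $\alpha>1$, but we have proved neither side of this. By Theorem~\ref{thm:sharp}, a better upper bound must use more than the Lipschitz property of the cost.

The second is the relation to computation. Our proof compares optimal values, and the shallow solution that it provides may be far from any given deep one. It gives no algorithm, and it does not say that the replica-symmetric equations compute $\tau_H$ correctly. Our constants are also too large to say anything about the range $20\le H\le100$ fitted in \cite{ZZ}.

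The third is the range of validity. We have not tried to optimize the finite-size exponent $1/18$. The uniform matching of tails to heads is essential to the argument, and it would be useful to know how much correlation between the two ends of an arc can be tolerated.

\newpage
\begin{center}
Supplementary Information
\end{center}

\section{Concentration on Random Matchings}

We use the following standard form of Azuma's inequality.

\begin{lemma}\label{lem:azuma}
Let $Z$ be a function of $m$ independent uniform permutations of $\{1,\dots,M\}$. Suppose that $Z$ changes by at most $b$ when two entries of one permutation are exchanged. Then $\mathrm{Var}\,Z\le mMb^2$, and each of the events $Z-\E Z\ge t$ and $\E Z-Z\ge t$ has probability at most $\exp(-t^2/(2mMb^2))$ for $t>0$.
\end{lemma}

\emph{Proof.} Reveal the $mM$ entries one at a time. The conditional laws that correspond to two values of the next entry are mapped to each other by one exchange. So the Doob martingale of $Z$ has increments bounded by $b$. \QED

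\section{Cost of Forbidding Ties}

Here we prove Theorem~\ref{thm:ties}. Since $F_{\rm str}-F_{\rm len}\le M$, we may assume that $K$ exceeds any given absolute constant. Let $\ell$ be the integer with $\sqrt K\le2^\ell<2\sqrt K$, and put
\begin{equation}\label{eq:par}
T=\lfloor M/K^2\rfloor,\qquad k=\lfloor M/K^{7/2}\rfloor,\qquad S=(K\ell+1)T,\qquad n=M-S.
\end{equation}
Then $1\le k\le T$, $S=O(M/\sqrt K)$ and $n\ge1$.

\subsection{Systems and Probes}

Place the tails in $M$ \emph{tail slots} and the heads in $M$ \emph{head slots}, by two independent uniform permutations. In a given state, the level of a slot is the level of the stub that it holds. We write $X$ for the level of a tail slot and $Y$ for that of a head slot.

A \emph{system} is a collection of terms, no two of which share a slot. There are four kinds of term. A \emph{lenient arc} $\ind\{X<Y\}$ and a \emph{strict arc} $\ind\{X\le Y\}$ each use one tail slot and one head slot. A \emph{tail probe} $a_{j,\varepsilon}(X)$ and a \emph{head probe} $b_{j,\varepsilon}(Y)$ each use one slot, and are given by
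\begin{equation}
a_{j,\varepsilon}(X)=\begin{cases}1,&X<j,\\ \varepsilon,&X=j,\\ 0,&X>j,\end{cases}
\qquad\qquad
b_{j,\varepsilon}(Y)=\begin{cases}0,&Y<j,\\ \varepsilon,&Y=j,\\ 1,&Y>j.\end{cases}
\end{equation}
Here $1\le j\le K$ and $\varepsilon\in\{2^{-2},\dots,2^{-\ell-1}\}$, so there are $K\ell$ types of probe on each side. We write $\mathcal E=\{2^{-2},\dots,2^{-\ell}\}$ for the set of these values without the smallest.

The \emph{energy} of a state is $W$ plus the sum of all terms. The \emph{optimum} of the system is the least energy. Its \emph{ground state} is the first minimizer in a fixed enumeration of $\Omega$. We use three properties.

\begin{enumerate}
\item[(P1)] The law of the optimum depends only on the number of terms of each type. Permuting the contents of the slots among terms of the same type leaves the energy function, and hence the ground state, unchanged. It also preserves the law of the two permutations.
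\item[(P2)] Adding a term raises the optimum by an amount in $[0,1]$.
\item[(P3)] The optimum has variance at most $8M$. This is Lemma~\ref{lem:azuma} with $m=b=2$, because an exchange affects at most two terms.
\end{enumerate}

A collection of probes is described by the vector of the numbers of each type, and we identify a type with its unit vector. The \emph{background} $\nu$ is a random such vector, independent of the permutations, whose $2K\ell$ entries are independent and uniform on $\{0,\dots,T-1\}$. Let $u$ be a vector of nonnegative integers with sum $|u|$. The laws of $\nu$ and $\nu+u$ are at total variation distance at most $|u|/T$. So for every function $\varphi$ with values in $[0,c]$,
\begin{equation}\label{eq:shift}
|\E\varphi(\nu+u)-\E\varphi(\nu)|\le c\,|u|/T.
\end{equation}
From now on, every system with probes has at most $n$ arcs and at most $K\ell T+k\le S$ probes on each side. So there are always enough slots.

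For $0\le r\le n$, let $\Phi_r$ be the expected optimum of the system with $r$ lenient arcs, $n-r$ strict arcs and the probes $\nu$. By (P1) and (P2),
\begin{equation}\label{eq:ends}
\E F_{\rm str}\le\Phi_0+S,\qquad\Phi_n\le\E F_{\rm len}+2S.
\end{equation}
It remains to bound each difference $\Phi_{r-1}-\Phi_r$.

\subsection{Cutting a Test Arc}

Fix $1\le r\le n$. The \emph{base} consists of $r-1$ lenient arcs and $n-r$ strict arcs. For a fixed vector $\mu$, let $\psi(\mu)$ be the expected optimum of the base together with the probes $\mu$.

Add to this system one more arc, the \emph{test arc}. Let $g\in[0,1]$ be the increase of the optimum when the test arc is changed from lenient to strict. With $\mu=\nu$ we have $\Phi_{r-1}-\Phi_r=\E g$.

Let $\omega^*$ be the ground state when the test arc is lenient. If $g>0$, then the test arc is a tie in $\omega^*$, since otherwise $\omega^*$ would have the same energy in both systems. For $1\le j\le K$ and $\varepsilon\in\mathcal E$, define
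\begin{equation}\label{eq:G}
G_{j,\varepsilon}(\mu)=\Pr\big(g>2\varepsilon,\text{ and the test arc has }X=Y=j\text{ in }\omega^*\big).
\end{equation}
In any state at most $\kappa M$ arcs are ties at level $j$. By (P1), each of the $r$ lenient arcs is equally likely to be one of them in $\omega^*$. Hence
\begin{equation}\label{eq:cap}
G_{j,\varepsilon}(\mu)\le p:=\min\{1,\kappa M/r\}.
\end{equation}

Fix $j$ and $\varepsilon\in\mathcal E$, and write $a=a_{j,\varepsilon}$ and $b=b_{j,\varepsilon}$. The \emph{cut system} is obtained by replacing the test arc with the probe $a$ on its tail slot and the probe $b$ on its head slot.

\begin{lemma}\label{lem:cut}
On the event in Eq.~(\ref{eq:G}), both new probes are at level $j$ in the ground state of the cut system.
\end{lemma}

\emph{Proof.} Let $F_0$ be the optimum with the lenient test arc. In the cut system, $\omega^*$ has energy $F_0+2\varepsilon$. Consider a state in which the two slots are not both at level $j$. In that state
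\[
a(X)+b(Y)\ge\ind\{X\le Y\}.
\]
Indeed, if $X<j$ or $Y>j$, the left side is at least $1$. Otherwise $X\ge j\ge Y$ with at least one strict inequality, and the right side is $0$. The energy of this state in the cut system is therefore at least the optimum with the strict test arc. That optimum is $F_0+g>F_0+2\varepsilon$, so the state is not a minimizer. \QED

\subsection{Decoupling of the Two Ends}

Write $a'=a_{j,\varepsilon/2}$ and $b'=b_{j,\varepsilon/2}$, and define the responses
\begin{equation}
A_{j,\varepsilon}=\E[\psi(\nu+a)-\psi(\nu+a')],\qquad
B_{j,\varepsilon}=\E[\psi(\nu+b)-\psi(\nu+b')].
\end{equation}

\begin{lemma}\label{lem:dec}
For $1\le j\le K$ and $\varepsilon\in\mathcal E$,
\[
\E\,G_{j,\varepsilon}(\nu)\le\frac{\sqrt p}{\varepsilon}\,(A_{j,\varepsilon}+B_{j,\varepsilon})+\frac{4k}{T}+\frac{128M}{\varepsilon^2k^2}.
\]
\end{lemma}

\emph{Proof.} First fix the value of $\nu$, and take $\mu=\nu+(k-1)(a+b)$. The cut system then consists of the base, the probes $\nu$, and $k$ further copies each of $a$ and $b$, which we call \emph{marked}. Let $U$ and $U'$ be the numbers of marked tail probes and marked head probes that are at level $j$ in its ground state.

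By (P1), the marked tail probes and the marked head probes may be permuted separately. Each of the $k^2$ pairs formed by one of each is therefore equally likely to lie at level $j$. Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:UU}
G_{j,\varepsilon}(\mu)\le\E[UU']/k^2.
\end{equation}

Let $F$ be the optimum of the cut system. Let $F_a$ be the optimum after all marked copies of $a$ are replaced by $a'$, and let $F_b$ be the optimum after all marked copies of $b$ are instead replaced by $b'$. Evaluating the two modified energies at the ground state of the cut system, we get
\begin{equation}\label{eq:U}
0\le\tfrac{\varepsilon}{2}U\le F-F_a,\qquad0\le\tfrac{\varepsilon}{2}U'\le F-F_b.
\end{equation}
The means of the right sides are the nonnegative numbers
\begin{align*}
\Delta_a&=\psi(\nu+ka+kb)-\psi(\nu+ka'+kb),\\
\Delta_b&=\psi(\nu+ka+kb)-\psi(\nu+ka+kb').
\end{align*}
By (P3), each of $F-F_a$ and $F-F_b$ has standard deviation at most $2\sqrt{8M}$. Their covariance is thus at most $32M$. Eqs.~(\ref{eq:UU}) and (\ref{eq:U}) now give
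\[
G_{j,\varepsilon}(\mu)\le\frac{4\Delta_a\Delta_b+128M}{\varepsilon^2k^2}.
\]
We combine this with Eq.~(\ref{eq:cap}), using $\min\{p,z\}\le\sqrt{pz}$ and $2\sqrt{\Delta_a\Delta_b}\le\Delta_a+\Delta_b$. The result is
\begin{equation}\label{eq:fixednu}
G_{j,\varepsilon}\big(\nu+(k-1)(a+b)\big)\le\frac{\sqrt p}{\varepsilon k}(\Delta_a+\Delta_b)+\frac{128M}{\varepsilon^2k^2}.
\end{equation}

Now average over $\nu$. By Eq.~(\ref{eq:shift}), the mean of the left side is at least $\E\,G_{j,\varepsilon}(\nu)-2k/T$. For the right side, put $\varphi(\mu)=\psi(\mu+a)-\psi(\mu+a')$. This function takes values in $[0,\varepsilon/2]$, because $0\le a-a'\le\varepsilon/2$. Replacing the marked probes one at a time gives
\[
\Delta_a=\sum_{i=0}^{k-1}\varphi\big(\nu+ia+(k-1-i)a'+kb\big).
\]
Each shift of $\nu$ in this sum has total size less than $2k$. So Eq.~(\ref{eq:shift}) yields $\E\Delta_a\le k(A_{j,\varepsilon}+\varepsilon k/T)$. In the same way $\E\Delta_b\le k(B_{j,\varepsilon}+\varepsilon k/T)$. Inserting these bounds in Eq.~(\ref{eq:fixednu}) and using $p\le1$ proves the lemma. \QED

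\subsection{Summation over Levels and Arcs}

Order the tail probes by increasing $j$, and for equal $j$ by increasing $\varepsilon$. They then form a pointwise increasing chain of functions, in which $a_{j,\varepsilon/2}$ and $a_{j,\varepsilon}$ are consecutive. The quantity $\E\psi(\nu+a)$ is nondecreasing along this chain. By (P2) it lies between $\E\psi(\nu)$ and $\E\psi(\nu)+1$. The same holds for the head probes, ordered by decreasing $j$ and increasing $\varepsilon$. Therefore
\begin{equation}\label{eq:tele}
\sum_{j=1}^K\sum_{\varepsilon\in\mathcal E}A_{j,\varepsilon}\le1,\qquad
\sum_{j=1}^K\sum_{\varepsilon\in\mathcal E}B_{j,\varepsilon}\le1.
\end{equation}

Every $g\in[0,1]$ satisfies
\[
g\le2^{1-\ell}+\sum_{\varepsilon\in\mathcal E}2\varepsilon\,\ind\{g>2\varepsilon\},
\]
since the right side equals $2^{2-i}$ when $2^{1-i}<g\le2^{2-i}$ with $2\le i\le\ell$. Also $\Pr(g>2\varepsilon)=\sum_j\E\,G_{j,\varepsilon}(\nu)$, because $g>0$ forces a tie in $\omega^*$. We apply Lemma~\ref{lem:dec} and Eq.~(\ref{eq:tele}), together with $\sum_{\mathcal E}2\varepsilon\le1$ and $\sum_{\mathcal E}\varepsilon^{-1}\le2^{\ell+1}$. This gives
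\begin{equation}
\Phi_{r-1}-\Phi_r\le4\sqrt p+2^{1-\ell}+\frac{4Kk}{T}+\frac{2^{\ell+9}KM}{k^2}.
\end{equation}
By Eq.~(\ref{eq:par}), the last three terms are at most $2K^{-1/2}$, $8K^{-1/2}$ and $2^{12}K^{17/2}/M$ respectively. The last of these is at most $2^{12}K^{-1/2}$, because $K^9\le M$. Finally,
\[
\sum_{r=1}^n4\sqrt{\kappa M/r}\le8M\sqrt\kappa .
\]
Thus $\Phi_0-\Phi_n\le8M\sqrt\kappa+O(M/\sqrt K)$. Together with Eq.~(\ref{eq:ends}), this proves Theorem~\ref{thm:ties}. \QED

\section{Mapping Ordering Problems to Ties}

\subsection{General Costs}

Here we prove Theorem~\ref{thm:general}. Changing all labels to $0$ shows that $\OPT_H-\OPT\le2M$, so we may assume that $M\ge4^9$. Put
\[
L=\min\{H,\lfloor M^{1/9}/4\rfloor\},\qquad K=2L+2.
\]
Then $K\le M^{1/9}$ and $L^{-1/2}=O(\delta)$.

Given an order $\prec$, rank the $2M$ stubs from the bottom upward according to their vertices, using a fixed rule within each vertex. Give the stub $s$ of rank $i$ the block number $\rho(s)=\lceil Li/(2M)\rceil$. Each of the $L$ blocks has at most $3M/L$ stubs. Let $h(v)$ be the largest block number of a stub attached to a vertex $\preceq v$, or $1$ if there is no such stub. The map $h:V\to\{1,\dots,L\}$ is nondecreasing along $\prec$. For a stub $s$ attached to $u$ and any vertex $v$,
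\begin{equation}\label{eq:round}
u\succ v\ \Longrightarrow\ \rho(s)\ge h(v),\qquad\qquad\rho(s)>h(v)\ \Longrightarrow\ h(u)>h(v).
\end{equation}

Let $\Omega$ be the set of pairs $(\prec,\lambda)$ that are \emph{balanced}, meaning that the labels of the tails and the labels of the heads have the same sum. Let $W=\Psi/6$. The level of a stub $s$ attached to a vertex $w$ is given by the following table.
\[
\begin{array}{c|cc}
\text{label of }s&\text{level if $s$ is a tail}&\text{level if $s$ is a head}\\ \hline
+1&L+2+\rho(s)&L+2+h(w)\\
0&L+2&L+1\\
-1&L+1-h(w)&L+1-\rho(s)
\end{array}
\]
Neither $\Omega$, nor $W$, nor the levels depend on the matching. Each level up to $L$ holds at most $3M/L$ heads. Level $L+1$ holds no tail, and level $L+2$ holds no head. Each higher level holds at most $3M/L$ tails. So Theorem~\ref{thm:ties} applies with $\kappa=3/L$.

Every solution is balanced. By the first implication in Eq.~(\ref{eq:round}), each of its arcs has tail level at least its head level. Hence $6F_{\rm len}\le\OPT$.

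Conversely, take a state that attains $F_{\rm str}$, and let $q$ be the number of arcs charged in it. Any arc whose tail label is smaller than its head label is charged, as the table shows. On each such arc the labels differ by at most $2$. By balance, at most $2q$ arcs have a tail label larger than their head label. Set both labels to $0$ on these arcs and on all charged arcs. This concerns at most $3q$ arcs and raises $\Psi$ by at most $6q$.

Every other arc $(u,v)$ has equal labels and tail level strictly above its head level. By the second implication in Eq.~(\ref{eq:round}), it has $h(u)>h(v)$ if its label is $+1$, and $h(u)<h(v)$ if its label is $-1$. Since $h$ is nondecreasing along $\prec$, we have obtained a solution of height $L\le H$. Hence $\OPT_H\le6F_{\rm str}$.

Theorem~\ref{thm:ties} now gives $\E\OPT_H-\E\OPT=O(M/\sqrt L)=O(M\delta)$.

If two arcs exchange their heads, any solution can be repaired by giving their four stubs the label $0$, and its height does not increase. So $\OPT$ and $\OPT_H$ change by at most $4$. Lemma~\ref{lem:azuma} with $m=1$, $b=4$ and $t=M^{17/18}\le M\delta$ gives the bound in probability. \QED

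\subsection{Feedback Sets and Contagious Sets}

For Theorem~\ref{thm:fas}, let $\Psi$ be the number of tails not labeled $+1$. Then $\OPT=\tau$ and $\OPT_H=\tau_H$. For Corollary~\ref{cor:apps}(a), attach the weights to the tails, condition on them, and count the same tails with their weights.

For (b), let $\Psi$ be the number of vertices having a tail not labeled $+1$. Given a feedback vertex set, label the arcs leaving it by $0$ and all other arcs by $+1$. The latter form an acyclic digraph, so $\OPT$ is at most the size of the set. Given a solution of height $H$, remove the vertices counted by $\Psi$. The height decreases strictly along every remaining arc, so no directed walk of $H$ arcs is left.

For (c), orient the edges by fair coins and condition on which stubs are tails. Call a stub \emph{receiving} if it is a head labeled $+1$ or a tail labeled $-1$. In a solution, a receiving stub leads to a higher vertex. Let $\Psi$ be the number of vertices $v$ with fewer than $\theta_v$ receiving stubs.

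Given a contagious set, order the vertices so that those activated earlier are higher. Label loops by $0$ and the other arcs as the order dictates. Only seeds are counted by $\Psi$, so $\OPT$ is at most the size of the set. Given a solution of height $H$, take as seeds the vertices counted by $\Psi$. By induction on $i$, all vertices of height at least $H+1-i$ are active after round $i$.

In each of the three cases $\Psi$ changes by at most $1$ when a label is changed, and Theorem~\ref{thm:general} applies. \QED

\subsection{Small Strongly Connected Components}

Here we prove Theorem~\ref{thm:scc}. The first two inequalities are immediate. Put $K=\min\{H,\lfloor M^{1/9}\rfloor\}$ and $\kappa=s+1/K$. Let $\Omega$ be the set of maps $h:V\to\{1,\dots,K\}$ that place at most $\kappa M$ tails on each level, where a stub has the level of its vertex. Let $W=0$. Then $\tau_H\le\tau_K\le F_{\rm str}$.

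Remove a set of arcs that attains $\sigma_s$. List the SCCs so that every remaining arc between two of them points to an earlier one. If a component and the earlier ones together carry $c$ tails, give that component the level $\max\{1,\lceil Kc/M\rceil\}$. The first component on a level has at most $sM$ tails, and the others on that level have at most $M/K$ in total. So this map belongs to $\Omega$. No remaining arc points upward, and hence $F_{\rm len}\le\sigma_s$. Theorem~\ref{thm:ties} completes the proof. \QED

\section{Construction of a Slowly Converging Instance}

Here we prove Theorem~\ref{thm:sharp}. Put
\[
d=\lceil\sqrt{\ln H}\,\rceil,\qquad q=\lceil(2H)^{1/(2d)}\rceil,\qquad\Gamma=\{1,\dots,q\}^d,\qquad J=q^d.
\]
Then $\sqrt{2H}\le J\le2^d\sqrt{2H}$ and $q=\exp(O(\sqrt{\ln H}))$. We order $\mathbb Z^d$ lexicographically, and $|\cdot|$ denotes the Euclidean norm.

\subsection{Two Families of Monotone Functions}

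A \emph{site} is a pair $(c,z)$ with $c\in\{1,\dots,2q\}^d$ and $z\in\Gamma$. Sites are ordered first by $c$ and then by $z$. Let $Q=(2q)^d$, let $\iota(c)\in\{1,\dots,Q\}$ be the position of $c$ in its order, and let $\Lambda=4dq^2+1$. For $i,j\in\Gamma$ define
\begin{align}
P_i(c,z)&=\Lambda\,\iota(c)+|c-2i|^2+\ind\{z>i\},\\
R_j(c,z)&=\Lambda\,(Q-\iota(c))+|c-2j|^2+\ind\{z<c-j\}.
\end{align}
In each line the last two terms have a sum in $[0,\Lambda]$. So along the sites $P_i$ is nondecreasing and $R_j$ is nonincreasing, and both are nonnegative. By the parallelogram law,
\begin{equation}
P_i(c,z)+R_j(c,z)=e_{ij}+2|c-i-j|^2+\ind\{z>i\}+\ind\{z<c-j\},
\end{equation}
where $e_{ij}=\Lambda Q+2|i-j|^2$. This sum equals $e_{ij}$ at the site $t_{ij}=(i+j,i)$, and it is at least $e_{ij}+1$ at every other site. The $J^2$ sites $t_{ij}$ are distinct. The number $Z=\Lambda(Q+1)$ satisfies $Z\ge e_{ij}+1$ for all $i,j$, and
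\begin{equation}\label{eq:Z}
Z=(4dq^2+1)(2^dJ+1)\le\sqrt H\exp(O(\sqrt{\ln H})).
\end{equation}

\subsection{The Ordering Problem}

Attach each stub to a vertex of its own. Give the tails types in $\Gamma$ as evenly as possible, and do the same for the heads. Add $QJ-1$ isolated vertices, called \emph{markers}. In an order $\prec$, a position with $r$ markers below it is said to be at the $(r+1)$-th site. Write $t(s)$ for the site of the vertex of the stub $s$, and $i(s)$ for its type. Define
\begin{equation}
\Psi=\frac1Z\sum_{\text{tails }s}P_{i(s)}(t(s))+\frac1Z\sum_{\text{heads }s}R_{i(s)}(t(s))+\#\{\text{tails not labeled }+1\}.
\end{equation}
This is a cost in the sense of Theorem~\ref{thm:general}, and it is a sum of contributions of the arcs. An arc has type $(i,j)$ if its tail has type $i$ and its head has type $j$.

Without a bound on the height, we can label every arc $+1$ and place both ends of an arc of type $(i,j)$ at the site $t_{ij}$, with the tail above the head. Each such arc then contributes $e_{ij}/Z$.

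Now take a solution of height $H$. Its height map increases at no more than $H-1$ gaps between consecutive vertices. Let $\mathcal C$ be the set of the sites of these gaps. An arc labeled $+1$ crosses one of the gaps, so some $t\in\mathcal C$ lies weakly between the site of its head and the site of its tail. By monotonicity, if the arc has type $(i,j)$, it contributes at least $(P_i(t)+R_j(t))/Z$. An arc with another label contributes at least $1\ge(e_{ij}+1)/Z$. Thus every arc of type $(i,j)$ contributes at least $e_{ij}/Z$, and at least $(e_{ij}+1)/Z$ if $t_{ij}\notin\mathcal C$.

Whatever $\mathcal C$ is, at least $J^2-H\ge J^2/2$ types $(i,j)$ have $t_{ij}\notin\mathcal C$. By Lemma~\ref{lem:azuma}, with probability tending to $1$ as $M\to\infty$, every type occurs on at least $M/(2J^2)$ arcs. On this event $\OPT_H-\OPT\ge M/(4Z)$. The difference is always nonnegative, so Eq.~(\ref{eq:Z}) proves the theorem. \QED

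\section{Lower Bounds on Erd\H{o}s--R\'enyi Digraphs}

Here we prove Proposition~\ref{prop:lower}.

(a) Both $\tau$ and $\tau_H$ are additive over weakly connected components, and $\tau_H\ge\tau$ on each. A component that is a directed path of $H$ arcs contributes $1$ to $\tau_H$ and $0$ to $\tau$. The expected number of such components is $(1+o(1))N\alpha^He^{-2\alpha(H+1)}$. Changing one arc changes their number by a bounded amount, so it is within $o(N)$ of its mean with high probability.

(b) For a fixed map $h:V\to\{1,\dots,H\}$, the arcs are ties independently, each with probability at least $1/H$. By the Chernoff bound, there are fewer than $M/(2H)$ ties with probability at most $e^{-M/(8H)}$. There are $H^N$ maps and $\alpha>8H\ln H$. So with high probability every map has at least $M/(2H)$ ties, and there are only $o(N)$ loops.

Take a map that attains $\tau_H$. Order the vertices of each level arbitrarily, and reverse this order if necessary, so that at least half of the ties on that level, loops excepted, point downward. The resulting order of $V$ shows that $\tau\le\tau_H-M/(4H)+o(N)$. \QED

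\end{document}
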